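# Resonance Needs Scarcity: A Capacity Phase Transition in Bidirectional Expert Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In bidirectional routing for Mixture-of-Experts (MoE) models, each token applies to its best expert and each expert keeps its $C$ best applicants. Li et al. (2024) proposed that this rule produces a "resonance" that prevents expert homogenization, and recommended a large capacity $C$ early in training. We determine which assignment the rule learns. We analyze stochastic gradient training of a block-diagonal router from random initialization, with frozen experts, on sequences of $s$ noisy tokens in dimension $d$. Up to factors polynomial in the number of experts and in logarithms, there is a phase transition at $C=s/\sqrt d$. Below it, the router learns the stable matching of the initial affinities, and every pattern obtains its own expert. Above it, every pattern stays with its initial favorite. With as many experts as patterns, about $1/e$ of the experts are then dead, and lowering the capacity afterwards does not revive them in polynomial time. Token choice alone and expert choice alone both fail. The transition persists, at a different location, when the experts are unequal. Resonance thus imposes an *upper* bound on expert capacity, which applies from the start of training.

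## Introduction

An MoE layer is useful when its experts divide the work, and it is cheap when each expert processes few tokens. Two routing rules are standard. In token-choice routing (TCR), tokens select experts. In expert-choice routing (ECR), experts select tokens. Expert-Token Resonance (ETR), studied by Li et al. (2024), applies the two selections in succession. Its authors report both lower cost and better specialization.

Their theory computes the probability that a class-discriminative token reaches its expert when the quality of the router is given. This leaves two questions open. The first is **the resonance problem**: does bidirectional selection cause experts to specialize in a way that neither direction can achieve alone? The second is **the capacity problem**: which capacity should be used while the router is learning? A fixed router misses fewer tokens when its capacity grows, which suggests starting with a large capacity. But capacity also decides which tokens produce gradients, so it changes the router that is learned.

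This paper answers both questions in a noisy version of their data model. We make three contributions.

1. **A proof of resonance.** At small capacity, ETR learns a one-to-one assignment of patterns to experts, namely the stable matching of the initial affinities. It needs no spare experts, balancing loss or pruning. For a fixed number of experts, the patterns may have polylogarithmic norm while the noise has norm $\sqrt d$.

2. **A critical capacity.** Resonance occurs below $s/\sqrt d$ and fails above it, up to the factors specified below. This threshold does not depend on the signal strength. A warm-up above it locks in the wrong assignment.

3. **The outcomes of the one-directional rules.** TCR merges patterns. ECR misses patterns at small capacity and gives every pattern to every expert at large capacity. For $J$ patterns, ETR needs $J$ experts, whereas small-capacity ECR needs $\Omega(J\log J)$ to cover them and TCR needs $\Omega(J^2)$ to separate them.

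In this model, the capacity limit that saves computation is also what makes the experts specialize.

## Related Work

### Routing Mechanisms

Sparse token choice was introduced by Shazeer et al. (2017) and expert choice by Zhou et al. (2022). Dropping overflow tokens by score also appears in the batch prioritized routing of Riquelme et al. (2021). Li et al. (2024) combine bidirectional selection with a block-diagonal gate, Grouped Average Pooling (GrAP). From their success-rate bounds they infer a schedule that moves from $C=\Theta(s)$ to $C=\Theta(1)$. We take the router, the gate structure and the success criterion from that paper.

### Expert Specialization

Chen et al. (2022), Chowdhury et al. (2023) and Kawata et al. (2025) prove that MoE training can discover latent structure. Liao and Kyrillidis (2025) recover $J$ teacher experts with a soft router, using $\Omega(J\log J)$ students followed by pruning. Candocia, Varma, and Davenport (2026) analyze gradient EM for mixtures of linear experts. Xu, Deng, and Zeng (2026) study collapse under softmax routing. These works also train the experts, so their settings are not special cases of ours.

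### Greedy Selection in Training Dynamics

Ben Arous, Gerbelot, and Piccolo (2024) and Ren et al. (2025) show that SGD can recover hidden directions in the greedy order of their initial correlations. Liao and Kyrillidis (2025) use the same principle. We borrow from this work the idea of comparing escape times. There, competitors are eliminated by an orthogonality constraint or a regression residual. Here they are eliminated by token choice and gate normalization, and only if the capacity is small. Our update with identical experts is a form of competitive learning (Rumelhart and Zipser 1985).

### Positioning of This Work

To our knowledge, no earlier result analyzes the training of a bidirectional router, or determines how expert capacity selects the learned assignment.

## Method

We first define the model and then state the results. All proofs are in the Appendix.

### Model Architecture

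**Affinity.** There are $n$ experts, and $d=nm$. A token $x\in\mathbb R^d$ is split into blocks $x^{(1)},\dots,x^{(n)}\in\mathbb R^m$. As in GrAP, the gate of expert $i$ reads only block $i$. It has a trainable unit vector $w_i\in\mathbb R^m$, and its affinity for $x$ is
$$\delta_i(x)=\langle w_i,x^{(i)}\rangle .$$
As vectors in $\mathbb R^d$, the gates are orthonormal at all times.

**Routing Strategy.** A sequence has $s\ge2$ tokens, and the capacity is $C\in\{1,\dots,s\}$.

- Under **ETR**, each token applies to the expert of highest affinity. Each expert accepts its $C$ applicants of highest affinity, or all of them if there are fewer.
- **TCR** without dropping is ETR with $C=s$.
- Under **ECR**, each expert accepts the $C$ tokens of highest affinity in the sequence.

**Backbone.** We study the router-training phase, so the experts are frozen. There are $J$ classes, with $2\le J\le n$. Expert $i$ outputs a fixed vector $(E_{i1},\dots,E_{iJ})$ of positive class scores. If it accepts the set $\mathcal S_i$ of tokens, the score of class $j$ is
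$$\mathrm{MoE}_j=\sum_{i=1}^n\sum_{x\in\mathcal S_i}\delta_i(x)E_{ij}.$$

### Training Strategy

The gates start independent and uniform on the sphere. Each step draws a fresh minibatch, of any fixed size, and ascends the score of the true label $y$:
$$w_i\leftarrow\frac{w_i+\eta \hat g_i}{\|w_i+\eta \hat g_i\|},\qquad \hat g_i=\text{minibatch average of }\ E_{iy}\sum_{x\in\mathcal S_i}x^{(i)} .$$
If all $E_{ij}=1$, the update uses no labels and moves each gate toward the tokens it accepted. We measure time so that one step lasts $\eta\Delta^2/J$, where $\Delta$ is the signal strength defined below.

#### A Critical Capacity for ETR

**Assumption 1 (data).** A sequence has label $j$ with probability $\nu_j$. Its tokens are independent $N(0,I_d)$ vectors, except that the pattern $o_j$ is added to one of them at a uniformly random position.

Fix a failure probability $\beta\in(0,1)$, a time horizon $T\ge sd$, and any
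$$\Lambda\ge 100\,n\beta^{-1}\log T .$$
Throughout, $K$ is a sufficiently large absolute constant.

**Assumption 2 (scales).** For all $i,j,l$,
$$\left|\frac{\langle o_j^{(i)},o_l^{(i)}\rangle}{\Delta^2}-\mathbf 1\{j=l\}\right|\le\frac{\Lambda}{\sqrt m},\qquad\text{where}\qquad \Lambda^K\le\Delta\le\Lambda^{-K}\sqrt m .$$
The weights $\omega_{ij}=J\nu_jE_{ij}$ lie in $[1/\Lambda,\Lambda]$, and $E_{ij}\le\Lambda$. The step size satisfies $0<\eta\le T^{-K}$.

Patterns with independent $N(0,\Delta^2/m)$ entries satisfy the inner-product condition with high probability.

Let $U=(u_{ij})$, with $u_{ij}=\langle w_i,o_j^{(i)}\rangle$, be the matrix of affinities. Its rows are experts and its columns are patterns. Let $P_{ij}$ be the probability that expert $i$ accepts the pattern token of a fresh sequence with label $j$.

**Definition 3 (outcome of training).** Put $T_0=\Lambda^Ks/C$, so that $T_0\le T$. Training *settles on* $M\subseteq[n]\times[J]$ if
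$$|P_{ij}-\mathbf 1\{(i,j)\in M\}|\le1/\Delta$$
for all $i,j$ at every step with time in $[T_0,T]$. The *training success rate* is the maximum of $\sum_j\nu_jP_{\pi(j)j}$ over injections $\pi:[J]\to[n]$.

This is the success rate of Li et al. (2024) under the best labeling of the experts.

For a matrix with distinct entries, let $\mathrm{Col}$ be the set of positions of its column maxima, and $\mathrm{Row}$ the set of positions of its row maxima. Let $\mathrm{Stab}$ be the matching obtained by repeatedly selecting the largest remaining entry and deleting its row and column. It covers every pattern. It is the unique stable matching (Gale and Shapley 1962) when both sides prefer larger entries, because the largest remaining entry blocks any matching that omits it.

**Theorem 4 (capacity phase transition).** *Under Assumptions 1 and 2, let the labels be uniform and all $E_{ij}=1$. With probability at least $1-\beta$, training settles on the following set.*

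| Router | $C\le\Lambda^{-K}s/\sqrt m$ | $C\ge\Lambda^{K}s/\sqrt m$ |
|---|---|---|
| ETR | $\mathrm{Stab}(U(0))$ | $\mathrm{Col}(U(0))$ |
| ECR | $\mathrm{Row}(U(0))$ | $[n]\times[J]$ |

*In particular, TCR settles on $\mathrm{Col}(U(0))$. The conclusion for ETR at large capacity remains true if the capacity is changed arbitrarily after time $T_0$.*

For example, fix $n$ and $\beta$, let $s$ and $T$ be polynomial in $d$, and let $C/s=d^{-\theta}$. As $d\to\infty$, ETR learns the stable matching if $\theta>1/2$, and the column maxima if $\theta<1/2$. With $\eta=T^{-K}$, the number of steps is polynomial.

**Corollary 5.** *In the setting of Theorem 4, the following hold at times in $[T_0,T]$.*

1. *At small capacity, ETR has success rate at least $1-1/\Delta$ with probability at least $1-\beta$, for every $n\ge J$.*
2. *At large capacity, ETR assigns distinct experts to all patterns with probability at most $e^{-J(J-1)/(2n)}+\beta$.*
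3. *At small capacity, ECR covers all patterns with probability at most $\beta$ plus the probability that $n$ uniform draws cover $[J]$.*
4. *If $n=J$, the expected success rate in cases 2 and 3 is within $\beta+1/\Delta$ of $1-(1-1/n)^n$.*

The transition does not depend on symmetry between the experts or the classes.

**Theorem 6 (unequal experts and classes).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\beta$.*

1. *If the weights $\omega_{ij}$ differ pairwise by at least $1/\Lambda$, the conclusions of Theorem 4 hold with $(\omega_{ij})$ in place of $U(0)$ and $s/\Delta$ in place of $s/\sqrt m$.*
2. *For arbitrary weights, if $\Delta\ge\Lambda^Km^{1/6}$ and $C\le\Lambda^{-K}s/\sqrt m$, then ETR settles on a matching that covers every pattern.*

**Remark 7 (origin of the threshold).** Ignore powers of $\Lambda$. An expert initially accepts a pattern token with probability $C/s$. Each acceptance makes the next more likely, and the pair takes off at a time of order $s/C$. The initial affinities differ by $\Delta/\sqrt m$, so the take-off times differ by $(s/C)\Delta/\sqrt m$.

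After a take-off, token choice hides the pattern from the other experts. Normalization also turns the winning gate away from the other patterns, but this takes time $\Delta$. The assignment is forced to be one-to-one when this finishes before the next take-off, that is, when $(s/C)\Delta/\sqrt m$ exceeds $\Delta$. The signal strength cancels from this condition.

**Remark 8 (scope).** Compared with Li et al. (2024), we add noise to the pattern token, make the block weights trainable, and omit the token norm from the cosine score. Our results are consistent with their bounds for a fixed router. They show that, in this model, a large-capacity warm-up lasting until $T_0$ destroys resonance. We do not treat dense gates or jointly trained experts, and we have not optimized $K$.

## Conclusion

In the model studied here, one-to-one specialization requires both directions of selection. Token choice prevents two experts from keeping one pattern. Expert choice at small capacity gives an expert time to commit to one pattern before it acquires another. Orthogonal gates alone provide neither effect, since they are present in all four cases of Theorem 4. Whether the same transition governs jointly trained experts remains open.

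## Appendix: Missing Proofs

### Auxiliary Results

Write $X\lesssim Y$ if $X\le\Lambda^{K'}Y$ for an absolute constant $K'$ **that does not depend on $K$**. Write $\tilde O(Y)$ for a quantity of absolute value $\lesssim Y$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Write $X\ll Y$ if $X\lesssim\Lambda^{-K}Y$. The constant $K$ is chosen last. Put
$$\alpha=\frac Cs,\quad \sigma=\frac\Delta{\sqrt m},\quad \mu=\frac\Lambda{\sqrt m},\quad \kappa=\Delta^{-2}+\mu,\quad h=\Lambda^{-2},\quad \zeta=T^{-4}.$$
By Assumption 2,
$$\mu\ll\sigma\ll1,\qquad \kappa\ll1/\Delta\ll1,\qquad \zeta T\ll\mu\alpha .$$

Fix an expert $i$ and consider the $s-1$ pure-noise tokens. Let $\Theta$ be the $C$-th largest affinity $\delta_i$ among those that apply to $i$ (ETR), or among all of them (ECR). Set $\Theta=-\infty$ if there are fewer than $C$. All affinities of these tokens are independent standard normals, so the law of $\Theta$ depends neither on $i$ nor on the gates.

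For $v\in\mathbb R^n$, let $X=v+Z$, where $Z\sim N(0,I_n)$ is independent of $\Theta$. Define
$$p(v_i)=\Pr(X_i>\Theta),\qquad P_i(v)=\begin{cases}\Pr(X_i>\Theta,\ X_i=\max_kX_k)&\text{under ETR},\\ p(v_i)&\text{under ECR}.\end{cases}$$
Then $P_{ij}=P_i(u_{1j},\dots,u_{nj})$.

**Lemma 9 (acceptance probabilities).**

(a) *Let $f(v)$ be $P_i(v)$, $p(v_i)$ or $p(v_i)-P_i(v)$. Its first and second partial derivatives are $\tilde O(f+\zeta^2)$. A value $f\ge\zeta$ changes by a factor of at most $2$ when $v$ moves by at most $10h$ in the maximum norm.*

(b) *$\alpha\le p(0)\le n\alpha$ and $P_i(v)\le p(v_i)$. If $v_i=\max_kv_k$, then $P_i(v)\ge p(v_i)/n$.*

(c) *If $v_i\ge\Lambda$, then $p(v_i)\ge1-\zeta^2$. If also $v_i\ge v_k+\Lambda$ for all $k\ne i$, then $P_i(v)\ge1-\zeta^2$ and, under ETR, $P_k(v)\le\zeta^2$ for $k\neq i$.*

(d) *If all $v_k\ge-3h$, then $p(v_i)-P_i(v)\lesssim p(v_i)\max_kp(v_k)$.*

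(e) *Under ETR, if $v_i\ge v_k$ and $P_i(v)\ge\zeta$, then*
$$P_i(v)-P_k(v)\ge\tfrac12\big(1-e^{-h(v_i-v_k)}\big)P_i(v).$$

*Proof.* (a) We have $f(v)=\mathbb E\psi(v+Z)$ with $0\le\psi\le1$. Hence $\partial_kf=\mathbb E[\psi Z_k]$ and $\partial_k\partial_lf=\mathbb E[\psi\,(Z_kZ_l-\mathbf 1\{k=l\})]$. Truncating the Gaussians at $\pm\Lambda$ gives the derivative bounds, and in particular $|\partial_kf|\le\Lambda(f+\zeta^2)$. So $\log(f+\zeta^2)$ changes by at most $10hn\Lambda\le1/10$.

(b) Let $H$ be the distribution function of $\Theta$ and $\Phi$ that of $Z_i$. If $v_i$ is maximal, then
$$P_i(v)\ge\mathbb E[H(v_i+Z_i)\Phi(Z_i)^{n-1}]\ge p(v_i)/n,$$
because both factors increase with $Z_i$. At $v=0$ the affinity vectors of the $s$ tokens are exchangeable. Thus $P_i(0)\le\alpha$, and so $p(0)\le n\alpha$. Also $X_i$ is among the $C$ largest of the $s$ affinities with probability $\alpha$, and in that case it exceeds $\Theta$.

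(c) Except with probability $2(s+n)e^{-\Lambda^2/8}\le\zeta^2$, we have $\Theta<\Lambda/2$ and $|Z_k|<\Lambda/2$ for all $k$.

(d) Only ETR needs proof. With $Q=1-\Phi$,
$$p(v_i)-P_i(v)\le\sum_{k\ne i}\mathbb E[Q(\Theta-v_i)Q(\Theta-v_k)].\tag{1}$$
Define $\theta_-<\theta_+$ by $Q(\theta_+)=\alpha/2$ and $Q(\theta_-)=\min(1,\Lambda^2\alpha)$. Markov's inequality for the number of affinities above $\theta_+$ gives $\Pr(\Theta\le\theta_+)\ge1/2$. Hence $Q(\theta_+-u)\le2p(u)$ for all $u$.

If $\theta_-$ is finite, the number of applicants above $\theta_-$ is binomial with mean at least $(s-1)\Lambda^2\alpha/n\ge50\Lambda C$. Chernoff's bound gives $\Pr(\Theta<\theta_-)\le\zeta^2$. This is trivial if $\theta_-=-\infty$.

Since $Q$ is log-concave, $Q(\theta_--u)/Q(\theta_+-u)$ is nonincreasing in $u$. It is at most $2\Lambda^2$ at $u=0$. So on $\{\Theta\ge\theta_-\}$ we have $Q(\Theta-u)\le4\Lambda^2p(u)$ for $u\ge0$. By (a), the same holds for $u\ge-3h$ with $8\Lambda^2$. Substitute this into (1), and absorb the exceptional event using $\zeta^2\le\alpha^2$.

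(e) Exchanging $v_i$ and $v_k$ turns $P_i$ into $P_k$. It multiplies the density of $X$ by $e^{-(v_i-v_k)(X_i-X_k)}$. Therefore
$$P_i(v)-P_k(v)=\mathbb E\big[\mathbf 1\{i\text{ accepts}\}\big(1-e^{-(v_i-v_k)(X_i-X_k)}\big)\big].$$
The integrand is nonnegative. The event that $i$ still accepts after $X_i$ is lowered by $h$ has probability at least $P_i(v)/2$, by (a). On this event $X_i-X_k\ge h$. ∎

Define
$$F_{ij}=\omega_{ij}P_{ij},\qquad A_i=\sum_lF_{il},\qquad \lambda_i=\Delta^{-2}\sum_lF_{il}u_{il}.$$

**Lemma 10 (reduction of SGD).** *With probability at least $1-\beta/2$, there is a continuous piecewise linear path on $[0,T]$ that starts at $U(0)$, stays within $\zeta$ of the iterates, and satisfies $|u_{ij}|\le2\Delta$ and*
$$\dot u_{ij}=F_{ij}-\lambda_iu_{ij}+\xi_{ij},\qquad|\xi_{ij}|\le\mu A_i+\zeta .\tag{2}$$

*Proof.* The component of a token's noise in block $i$ that is orthogonal to $w_i$ is centered and independent of all routing decisions. So, given the current gates,
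$$\mathbb E[(I-w_iw_i^\top)\hat g_i]=\frac1J\sum_lF_{il}\big(o_l^{(i)}-u_{il}w_i\big).$$
Take the inner product with $\eta o_j^{(i)}$ and divide by the step duration $\eta\Delta^2/J$. The result is $F_{ij}-\lambda_iu_{ij}$, up to an error of at most $\mu A_i$.

Split the steps into groups of $N=\lceil\eta^{-3/4}\rceil$. In each step, $\|\hat g_i\|\le Y$, where $Y$ is $\Lambda$ times the minibatch average of the sum of all token norms. The variables $Y$ are i.i.d., with $\mathbb EY^4\le T^{O(1)}$. By Chebyshev's inequality, except with probability $T^{O(1)}/N$, a given group has two properties:

- $\sum Y^2\le NT^{O(1)}$;
- for each $i$, the sum of the martingale differences of $(I-w_iw_i^\top)\hat g_i$ has norm at most $NT^{-10}$.

There are at most $T^{O(1)}\eta^{-1/4}$ groups. The total failure probability is thus at most $T^{O(1)}\eta^{1/2}\le\beta/2$.

In a group with both properties, the gates move by at most $T^{O(1)}\eta^{1/4}$. Each normalized step equals $\eta(I-w_iw_i^\top)\hat g_i+O(\eta^2Y^2)$, and the drift is $T^{O(1)}$-Lipschitz in $U$. Linear interpolation between the ends of the groups therefore satisfies (2). ∎

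If the capacity varies, the same proof gives (2) with $P_{ij}$ averaged over the capacities used in the current group.

From now on $U$ denotes this path. We will prove the bound in Definition 3 along it with error $\ll1/\Delta$. The bound then transfers to the iterates by Lemma 9(a).

Put $e_{ij}=\dot u_{ij}-F_{ij}$ and $\Delta'=\Lambda^{-4}\Delta$. We always have
$$A_i\le\Lambda^2/100,\qquad|\lambda_i|\le2A_i/\Delta,\qquad|\xi_{ij}|\lesssim\mu\ll1/\Delta,\qquad|\dot u_{ij}|\lesssim1 .$$
Substitution into (2) and into the definition of $\lambda_i$ gives two facts.

- **(G)** If $P_{ij}\ge1/(2n)$ and $0\le u_{ij}\le\Delta'$, then $\dot u_{ij}\ge\Lambda^{-2}$.
- **(N)** If all entries of row $i$ are at least $-1$, then $\lambda_i\ge-\Lambda^2/\Delta^2$. If moreover $u_{ij}\ge\Delta'$ and $P_{ij}\ge1/2$ for some $j$, then $\lambda_i\ge\Lambda^{-6}/\Delta$.

**Lemma 11 (initialization).** *There are independent standard normals $z_{ij}$ such that, with probability at least $1-\beta/4$, all $|z_{ij}|\le\Lambda/2$, the $z_{ij}$ differ pairwise by at least $2\Lambda^{-5}$, and*
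$$u_{ij}(0)=\sigma z_{ij}+\tilde O(\sigma\mu).$$
*On this event $|u_{ij}(0)|\le\Lambda\sigma$, and the entries of $U(0)$ are ordered as the $z_{ij}$, with gaps at least $\Lambda^{-5}\sigma$.*

*Proof.* Write $w_i(0)=g_i/\|g_i\|$ with $g_i$ standard Gaussian. Let $\Delta^2G_i$ be the Gram matrix of the $o_j^{(i)}$. Row $i$ of $U(0)$ is $\Delta G_i^{1/2}z_i/\|g_i\|$, where the $z_i\sim N(0,I_J)$ are independent. We have $\|G_i^{1/2}-I\|\le n\mu$.

Gaussian concentration gives $|\|g_i\|-\sqrt m|\le\Lambda$ and $|z_{ij}|\le\Lambda/2$ for all indices, except with probability $\beta/8$. The gap condition fails with probability at most $n^4\Lambda^{-5}\le\beta/8$. ∎

We work on the events of Lemmas 10 and 11. Apart from one step in the proof of Theorem 6, the analysis of the path is deterministic.

### Small Capacity

Define the *clock* of an entry $u_{ij}\le\Lambda$ by
$$r_{ij}=\frac{R(u_{ij})}{\omega_{ij}},\qquad R(u)=\int_u^\Lambda\frac{dv}{p(v)} .$$
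This is the time the entry would need to reach $\Lambda$ without competition or normalization.

**Lemma 12.** *Suppose that at a time $t_1\lesssim1/\alpha$ all entries lie in $[-h,\Lambda)$, and let $\rho=\min_{i,j}p(u_{ij}(t_1))$. Suppose that the clocks at time $t_1$ differ pairwise by at least $\Gamma$, where*
$$\Gamma\gg\Delta+\kappa/\rho .$$
*Then ETR settles on $\mathrm{Stab}(-r(t_1))$ and ECR settles on $\mathrm{Row}(-r(t_1))$.*

*Proof.* Shift time so that $t_1=0$, and let $M$ be the claimed set. We have $\rho\ge\alpha/2$. All initial clocks are $\lesssim1/\rho$, and hence so is $\Gamma$.

Let $u_\flat\ge0$ be the largest number with $p(u_\flat)\le\max\{p(0),4\Lambda^2/\Gamma\}$. By Lemma 9(a)–(c),
$$p(u_\flat+2h)\lesssim1/\Gamma\ll1/\Delta,\qquad u_\flat+2h<\Lambda .\tag{3}$$
For entries in $[-3h,\Lambda]$ we have $r_{ij}\le2\Lambda^2/p(u_{ij})$. So such an entry is at most $u_\flat$ if its clock is at least $\Gamma/2$.

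Let $t^*$ be the first time at which an entry outside $M$ reaches $\Lambda$, some entry reaches $-3h$, or the horizon is reached. We work on $[0,t^*]$. Row $i$ *fires* at the first time $\tau_i$ at which one of its entries reaches $\Lambda$. Until then it is *quiet*.

*Step 1: quiet rows.* In a quiet row, $|\lambda_i|\le\Lambda A_i/\Delta^2$. Summing (2) over the row gives
$$\frac d{dt}\sum_lu_{il}\ge A_i/2-n\zeta .$$
The row sum changes by $\tilde O(1)$ while the row is quiet. Over the whole quiet period, therefore,
$$\int A_i\lesssim1,\qquad\int|e_{ij}|\lesssim\kappa .\tag{4}$$
In particular, $u_{ij}\ge u_{ij}(0)-h\ge-2h$ and $p(u_{ij})\ge\rho/2$. Differentiating the clock and integrating gives
$$r_{ij}(t)=r_{ij}(0)-t+\int_0^t\Big(1-\frac{P_{ij}}{p(u_{ij})}\Big)+\tilde O(\kappa/\rho).\tag{5}$$
The integrand is nonnegative, and the last term has size $\ll\Gamma$.

*Step 2: a row that has fired.* Suppose row $i$ fires through $(i,j)\in M$. While $u_{ij}\ge\Lambda$, we have $P_{ij}\ge1/(2n)$ by Lemma 9(b),(c). Under ETR this uses that the other entries of column $j$ are at most $\Lambda$. By (G), $u_{ij}\ge\Delta'$ from time $\tau_i+\Delta$ on. From that time on, Lemma 9(c) and (N) give
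$$P_{ij}\ge1-\zeta^2,\qquad\lambda_i\ge\Lambda^{-6}/\Delta,\qquad\text{and under ETR}\quad P_{kj}\le\zeta^2\quad(k\ne i).\tag{6}$$

Now let $(i,l)$ be another entry of the row, and assume that
$$u_{il}(\tau_i)\le u_\flat+h .\tag{7}$$
While $u_{il}\le u_\flat+2h$, (2) and (3) give $|\dot u_{il}+\lambda_iu_{il}|\ll1/\Delta$. By (N), the positive and negative parts of $u_{il}$ each grow by less than $h/2$ during $[\tau_i,\tau_i+\Delta]$. Afterwards, by (6), $|u_{il}|$ decreases at a rate $\gtrsim1/\Delta$ whenever it is at least $h$.

So $u_{il}$ stays in $[-5h/2,\ u_\flat+3h/2]$. It enters $[-h,h]$ within time $\tilde O(\Delta)$ and then remains there. Since $p(h)\lesssim\alpha$, (3) yields
$$\int_{\tau_i}^tp(u_{il})\lesssim1+\alpha t .\tag{8}$$

*Step 3: the order of firing under ETR.* List $M$ as $(i_q,j_q)$, $q=1,\dots,J$, with increasing initial clocks $r_q$. Call $q$ *punctual* if $\min(\tau_{i_q},t^*)\le r_q+\Gamma/4$.

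For $(k,l)\notin M$, let $q$ be the first index with $k=i_q$ or $l=j_q$. The greedy construction gives $r_{kl}(0)\ge r_q+\Gamma$. We claim:

$(\ast)$ *If this $q$ is punctual, then $u_{kl}\le u_\flat+h$ as long as row $k$ is quiet.*

Indeed, up to time $r_q+\Gamma/4+\Delta$, (5) keeps the clock of $(k,l)$ above $\Gamma/2$, so $u_{kl}\le u_\flat$. If $k=i_q$, this covers the quiet period within $[0,t^*]$. If $l=j_q$, then after that time $F_{kl}\le\Lambda\zeta^2$ by (6). By (4), the entry then gains less than $h$ while its row is quiet. This proves $(\ast)$.

We show by induction that every $q$ is punctual. Assume this for all smaller indices, and let $t\le\min(\tau_{i_q},t^*,r_q+\Gamma/4)$. By (5), the rows $i_{q'}$ with $q'>q$ are quiet up to time $t$. Rows not used by $M$ are quiet by the definition of $t^*$.

At each moment, consider the largest entry $(k,j_q)$ of column $j_q$. If row $k$ is quiet, then $p(u_{kj_q})\le n\Lambda A_k$ by Lemma 9(b). Otherwise $k=i_{q'}$ with $q'<q$. In that case $(\ast)$ gives (7) for this entry, so (8) applies. Summing (4) and (8) over the rows,
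$$\int_0^t\max_kp(u_{kj_q})\lesssim1+\alpha t\lesssim1 .$$
By Lemma 9(d) and (5), $r_{i_qj_q}(t)\le r_q-t+\Gamma/8$. The clock is nonnegative up to firing, so $t$ cannot reach $r_q+\Gamma/4$. Thus $q$ is punctual. The induction passes on only punctuality, so the implied constants do not accumulate.

By $(\ast)$ and Step 2, every entry outside $M$ stays in $[-5h/2,\ u_\flat+3h/2]$. Entries of $M$ stay at least $-2h$. Hence $t^*$ is the horizon. From time $r_J+\Gamma/4+\Delta\lesssim1/\alpha$ on, (6) holds for every column. So ETR settles on $M$.

*Step 4: ECR.* Here the integral in (5) vanishes. Each row therefore fires through its smallest initial clock, within $\Gamma/4$ of the time that clock shows. Until then its other clocks exceed $\Gamma/2$, so (7) holds. By Step 2, $t^*$ is again the horizon. After time $\tilde O(1/\alpha)$, pairs in $M$ have $P_{ij}\ge1-\zeta^2$, and all other pairs have $P_{ij}\le p(h)\ll1/\Delta$. ∎

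### Large Capacity

**Lemma 13.** *Suppose that at a time $t_1\lesssim1/\alpha$ all entries satisfy $-h\le u_{ij}\lesssim1$, and that $\rho=\min_{i,j}p(u_{ij}(t_1))\gg1/\Delta$. Then ECR settles on $[n]\times[J]$.*

*Suppose also that each column has a leader: an entry that exceeds the others in its column by an amount $\gtrsim1$, and whose weight is maximal in that column. Then ETR settles on the set of leaders, whatever capacities are used after time $T_0$.*

*Proof.* Shift time so that $t_1=0$. Let $D_0\lesssim1$ be a nonnegative upper bound on the entries. Let $g\in(0,1]$, with $g\gtrsim1$, be a lower bound on the leads; for ECR take $g=1$. Set
$$\gamma=hg/16,\qquad D=D_0+10\Lambda/\gamma,\qquad t_2=10n\Lambda D/\rho .$$
Then $D\lesssim1$ and $t_2\lesssim1/\rho\ll\Delta$.

On $[0,t_2]$ all entries are $\tilde O(t_2)$, so $|\lambda_i|\lesssim t_2/\Delta^2$. Every entry in $[-1,D]$ therefore satisfies
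$$|e_{ij}|\lesssim\frac1{\rho\Delta^2}+\mu\ll\rho .\tag{9}$$

Under ECR, each entry rises at rate at least $\rho/(2\Lambda)$ until it reaches $D$, which happens before $t_2$. By (G) it then stays at least $D\ge\Lambda$. Lemma 9(c) proves the first claim.

For ETR, fix a column $j$ with leader $(i,j)$. Suppose that $u_{ij}(0)\le u_{ij}\le D$, that the lead is at least $g/2$, and that the other entries of the column are at least $-1$. Lemma 9(b),(e) and $\omega_{ij}\ge\omega_{kj}$ give
$$F_{ij}\ge\rho/(n\Lambda),\qquad F_{ij}-F_{kj}\ge2\gamma F_{ij}\quad(k\ne i).$$
Together with (9), this yields
$$\tfrac12F_{ij}\le\dot u_{ij}\le2F_{ij},\qquad\dot u_{ij}-\dot u_{kj}\ge\gamma F_{ij}\ge\tfrac\gamma2\dot u_{ij}.$$
So the leader and its lead both increase. By (9), the other entries fall by $\ll\rho t_2\lesssim1$. The suppositions therefore persist until the leader reaches $D$, at a time $\tau'_j\le t_2$. At that time the other entries of the column lie in $[-1/4,\ D-5\Lambda]$.

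It remains to show that this state lasts. Let $t^*$ be the first time at which a nonleader in some column $j$ leaves $(-1,\ D-4\Lambda)$ after $\tau'_j$, or the horizon if this never happens.

On $[\tau'_j,t^*]$, Lemma 9(c) and (G) keep the leader at least $D$. Its acceptance probability is at least $1-\zeta^2$, and those of the nonleaders are at most $\zeta^2$. These bounds hold for every capacity. By (G), all leaders are at least $\Delta'$ from time $2\Delta$ on.

Up to time $2\Delta$, (2) and (N) show that the positive and negative parts of a nonleader grow after $\tau'_j$ by at most $\tilde O(\Delta\kappa)\ll1$. After time $2\Delta$ there are two cases.

- If its row contains a leader, then $\lambda_k\ge\Lambda^{-6}/\Delta$. So $|u_{kj}|$ decreases whenever it is at least $1/2$.
- If its row contains no leader, then $A_k\lesssim\zeta^2$. So the entry moves by at most $\tilde O(\zeta T)\ll1$ in total.

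Hence $t^*$ is the horizon. Since $t_1+t_2\lesssim1/\alpha$, the state is reached before $T_0$. ∎

### Proof of Theorem 4

The initial entries may be too close together for Lemmas 12 and 13 to apply directly. The next lemma shows that their differences are first amplified without changing the relevant order.

**Lemma 14 (amplification).** *Let all $\omega_{ij}=1$. There is a time $t_1\lesssim1/\alpha$ at which the following hold.*

1. *All entries satisfy $-h\le u_{ij}\lesssim1$ and lie within $h$ of each other.*
2. *$\rho=\min_{i,j}p(u_{ij})$ satisfies $\rho\asymp\min(1,\alpha/\sigma)$.*
3. *Under ETR, each column is in its initial order, with gaps $\gtrsim1$.*
4. *If $\alpha\ll\sigma$, then under either router all entries are in their initial order, with gaps $\gtrsim1$.*

*Proof.* Let $\bar u$ be the mean of all entries, and put $\tilde u_{ij}=u_{ij}-\bar u$. Let $\hat u_j$ be the mean of $\tilde u_{ij}$ over $i$, and let $V=\max|\tilde u_{ij}|$. At the point $(\bar u,\dots,\bar u)$, define
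$$a=P_1,\qquad b=\partial_1P_1-\partial_2P_1,\qquad c=-n\,\partial_2P_1\ge0 .$$
A common upward shift of all affinities cannot lower $P_1$, so $da/d\bar u=b-c\ge0$.

For $\bar u\ge-h$ we claim that
$$a\asymp p(\bar u)\gtrsim\alpha,\qquad b\asymp a,\qquad c\lesssim a^2,\tag{10}$$
where under ECR the lower bound on $b$ requires $a\le1/4$. The first relation and $b\lesssim a$ follow from Lemma 9(a),(b). The bound on $c$ follows by applying (a) and (d) to $p(v_1)-P_1(v)$.

Under ETR, differentiating (e) gives $b\ge ha/2$. Under ECR with $a\le1/4$, the variable $\Theta$ is a Gaussian order statistic and has a log-concave density. So $p$, the distribution function of $\Theta-Z_1$, is log-concave. Since $p(\Lambda)\ge1/2$, we get $b/a=(\log p)'(\bar u)\ge(\log2)/(\Lambda+1)$. This proves (10).

Put $B(t)=\exp\int_0^tb$ and $\varepsilon=\Lambda^{-K_0}$. The absolute constant $K_0$ is chosen below, before $K$. Let $t_1$ be the first time at which $\sigma B=\varepsilon$ or, under ECR only, $a\ge1/4$. We will show that up to $t_1$,
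$$V\le10\Lambda\sigma B,\qquad|\dot{\bar u}/a-1|\le1/\Lambda .\tag{11}$$

First note that while $\dot{\bar u}/a\in[1/2,2]$, the mean increases, and by (10)
$$\bar u(t)-\bar u(0)\le2\int_0^ta\lesssim\log B\le\Lambda .\tag{12}$$
Fix $D_0\lesssim1$ strictly larger than the resulting bound on $\bar u$. It does not depend on $K_0$. Consider the maximal initial subinterval of $[0,t_1]$ on which $\bar u\in[-h/2,D_0]$ and $V\le10\Lambda\sigma B$. We take $K_0$ so large that $10\Lambda\varepsilon\le h/2$.

On this interval, Taylor's theorem, Lemma 9(a) and (2) give
$$\dot u_{ij}=a\Big(1-\frac{J\bar u^2}{\Delta^2}\Big)+b\,\tilde u_{ij}-c\,\hat u_j+\tilde O\Big(a\big(V^2+V\Delta^{-2}+\mu\big)\Big).\tag{13}$$
Averaging over all entries gives $\dot{\bar u}/a=1+\tilde O(\varepsilon^2+\kappa)$.

Now subtract the average from (13). Up to the error term, $\tilde u_{ij}-\hat u_j$ grows at rate $b$, and $\hat u_j$ grows at rate $b-c\le b$. Variation of constants yields
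$$\frac{\tilde u_{ij}(t)}{B(t)}=\tilde u_{ij}(0)-\big(1-e^{-\int_0^tc}\big)\hat u_j(0)+I_{ij}(t).\tag{14}$$
Since $a\,dt\lesssim dB/B$, the remainder satisfies
$$|I_{ij}(t)|\lesssim\int_1^{B(t)}\Big(\sigma^2B+\frac\sigma{\Delta^2}+\frac\mu B\Big)\frac{dB}B\lesssim\sigma\Big(\varepsilon+\frac1\Delta\Big).$$

None of these implied constants depends on $K_0$. Choose $K_0$, and then $K$, so that $|I_{ij}|\le\Lambda^{-6}\sigma$ and $|\dot{\bar u}/a-1|\le1/\Lambda$. Then (14) gives $V\le5\Lambda\sigma B$, and (12) keeps $\bar u$ strictly inside $[-h/2,D_0]$. So the interval extends to $t_1$, and (11) holds.

Since $b\gtrsim\alpha$ and $\log B\le\Lambda$, we have $t_1\lesssim1/\alpha$. This proves claim 1.

Within a column, the middle term of (14) cancels from differences. Under ETR, the initial gaps $\Lambda^{-5}\sigma$ thus become gaps of at least $\Lambda^{-5}\varepsilon/2$ with the same signs. This is claim 3.

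Next, $\frac d{dt}\log a=(b-c)\,\dot{\bar u}/a$. Using (11), $0\le b-c\le b$ and $\log B\le\Lambda$, we obtain at time $t_1$
$$a\asymp\alpha B\,e^{-\int_0^{t_1}c}\le\alpha/\sigma .$$
Since $a$ is nondecreasing in time, (10) and (12) also give $\int_0^{t_1}c\lesssim a(t_1)$.

If $\int_0^{t_1}c\le\Lambda^{-7}$ and $\sigma B(t_1)=\varepsilon$, then $a(t_1)\asymp\alpha/\sigma$. In every other case $a(t_1)\gtrsim1$. Since $\rho\asymp a(t_1)$, claim 2 follows.

Finally, if $\alpha\ll\sigma$, then $a(t_1)\ll1$, so the first case holds. The middle term of (14) then has size at most $2\Lambda^{-6}\sigma$. Hence all initial gaps are preserved, which is claim 4. ∎

*Proof of Theorem 4.* Apply Lemma 14, and note that $\alpha/\sigma=\alpha\sqrt m/\Delta$.

Suppose $\alpha\le\Lambda^{-K}/\sqrt m$. Then $\alpha\ll\sigma$ and $\rho\ll1/\Delta$. At time $t_1$ all entries have $p(u_{ij})\le2\rho$, so they lie below $\Lambda$. By claim 4, the clocks are ordered oppositely to the entries of $U(0)$, with gaps at least some $\Gamma\gtrsim1/\rho$. Thus $\Gamma\gg\Delta+\kappa/\rho$, and Lemma 12 gives the left column of the table.

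Suppose $\alpha\ge\Lambda^K/\sqrt m$. Then $\rho\gg1/\Delta$. Under ETR, claim 3 shows that the initial column maxima are leaders. Lemma 13 gives the right column and the statement about later changes of capacity. ∎

### Proof of Corollary 5

On the event used above, which has probability at least $1-\beta$, the entries of $U(0)$ are ordered as the independent variables $z_{ij}$. The rows of the column maxima of $(z_{ij})$ are $J$ independent uniform draws from $[n]$. They are distinct with probability $\prod_{j<J}(1-j/n)\le e^{-J(J-1)/(2n)}$. The columns of the row maxima are $n$ independent uniform draws from $[J]$.

When training settles on $M$, the success rate is within $1/\Delta$ of $1/J$ times the size of a largest matching in $M$. For $\mathrm{Stab}$ this size is $J$. For $\mathrm{Col}$ and $\mathrm{Row}$ it is the number of distinct draws, whose mean is $n(1-(1-1/n)^n)$ when $n=J$. All four claims follow. ∎

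### Proof of Theorem 6

By Lemma 9(a),(b), $R(0)\asymp1/\alpha$, and $|R'|\asymp1/\alpha$ on $[-h,h]$. Whenever all entries lie in $[-h,h]$, we have $\rho\asymp\alpha$.

*Part 1, small capacity.* Here $\alpha\ll1/\Delta$. By Lemma 11,
$$r_{ij}(0)=\omega_{ij}^{-1}R(0)\big(1+\tilde O(\sigma)\big).$$
The numbers $\omega_{ij}^{-1}$ differ pairwise by at least $\Lambda^{-3}$. So the clocks are ordered oppositely to the weights, with gaps $\Gamma\gtrsim1/\alpha\gg\Delta+\kappa/\rho$. Apply Lemma 12 at time $0$.

*Part 1, large capacity.* Here $\alpha\gg1/\Delta$. Let $a_0=P_1(0)\asymp\alpha$ and $t_1=\varepsilon/a_0$, where $\varepsilon=\Lambda^{-K_1}$ for a large absolute constant $K_1$.

While the entries lie in $[-h,h]$, we have $P_{ij}\le2a_0$ and $|e_{ij}|\lesssim\kappa a_0$. Hence $|u_{ij}|\le\Lambda\sigma+3\Lambda\varepsilon<h$ up to time $t_1$. Lemma 9(a) now gives $P_{ij}=a_0(1+\tilde O(\varepsilon))$, and so
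$$u_{ij}(t_1)=\varepsilon\omega_{ij}+\tilde O(\varepsilon^2+\sigma+\kappa),$$
with implied constants independent of $K_1$. For large $K_1$, and then large $K$, the entry of largest weight in each column leads by at least $\varepsilon/(2\Lambda)$. Apply Lemma 13.

*Part 2.* The variables $R(\sigma z_{ij})/\omega_{ij}$ are independent. Restricted to $|z_{ij}|\le\Lambda/2$, their laws have densities $\lesssim\alpha/\sigma$. By a union bound, except with additional probability $\beta/4$, they differ pairwise by an amount $\gtrsim\sigma/\alpha$.

By Lemma 11, these variables are within $\tilde O(\sigma\mu/\alpha)$ of the initial clocks. So the clocks have gaps $\Gamma\gtrsim\sigma/\alpha$. The bound on $C$ gives $\Gamma\gg\Delta$. The bound on $\Delta$ gives $\Delta^{-2}\ll\sigma$, hence $\kappa\ll\sigma$ and $\Gamma\gg\kappa/\rho$. Lemma 12, applied at time $0$, shows that ETR settles on a matching that covers every pattern. ∎
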